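# Rare Cycles of Semismooth Newton Methods for Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The semismooth Newton method, also known as the primal-dual active set algorithm (PDASA), can cycle on strictly convex quadratic problems with upper bounds. In small dimensions, its cycles have been found by random sampling and exhibited with small integer data. We determine the limits of this approach as the dimension $n$ grows. Let the data be uniformly distributed in a cube, conditioned on a positive definite Hessian, and consider the cycles of active sets that occur with positive probability. We prove that the rarest of them has probability $2^{-2^{\Theta(n^2\log n)}}$, and that the smallest integer example of such a cycle has $2^{\Theta(n^2\log n)}$ digits in the worst case. The cycles we construct occur for an open set of problems with condition number below $10^6$.*

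**Keywords:** semismooth Newton method, primal-dual active set method, cycling behavior, bit complexity, induced matchings

## 1 Introduction

Quadratic problems with bound constraints appear as discretized obstacle and control problems and as subproblems of nonlinear solvers. We consider

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \tfrac12(x,Ax)-(b,x)\qquad\text{subject to}\quad x\le u, \tag{QP}$$

where $A$ is symmetric and positive definite and $b,u\in\mathbb R^n$. For any $c>0$, the minimizer and its multiplier $\mu$ are characterized by

$$Ax+\mu=b,\qquad \mu=\max(0,\mu+c\,(x-u)). \tag{1.1}$$

The semismooth Newton method for (1.1) coincides with the primal-dual active set algorithm (PDASA), and it converges globally when $A$ is an M-matrix [10]. In general it may cycle. Ben Gharbia and Gilbert [5] showed this for P-matrices of order at least three, and examples with symmetric positive definite matrices appear in [3, 6].

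Rickmann, Herberg and Herzog [14] study which sequences of active sets can form a cycle. They combine a necessary combinatorial condition with experiments on random data. For cycles of length three in dimension three, they find two types, each with an example whose entries are integers of at most two digits. A further type is neither observed nor excluded there. This leads to the question of how much can be concluded when a cycle does not show up in experiments. How rare can a cycle be, and how large can its smallest example be?

We answer both questions up to constant factors in the top exponent. Some cycles persist under small perturbations of the data, yet have probability $2^{-2^{\Omega(n^2\log n)}}$ and no integer example with fewer than $2^{\Omega(n^2\log n)}$ digits. Matching bounds hold for every cycle of positive probability. The construction is the main contribution, while the matching bounds follow from real algebraic geometry [4]. Counting cannot explain this rarity, since nondegenerate problems have only $2^{O(n^3)}$ different combinatorial types [7].

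The closest results we know come from discrete geometry. Building on Mnëv [13], Goodman, Pollack and Sturmfels [8] found planar order types whose integer realizations need exponentially many digits. McDiarmid and Müller [12] obtained the sharp order of $2^{\Theta(n)}$ digits for disk and segment graphs; see also [11]. These objects are described by $O(n)$ parameters and inequalities of bounded degree, and the lower bounds rest on repeated squaring.

For the order $n^2\log n$, a constant fraction of the entries of $A$ must contribute, each by an exponent $n^{\Omega(1)}$ on average instead of the exponent $2$. We use two ideas from elsewhere to achieve this. One is the construction of dense graphs with large induced matchings by Alon, Moitra and Sudakov [1]. The other is that linear inequalities in $d$ variables with coefficients $0,\pm1$ can force ratios $d^{\Omega(d)}$, as shown by Håstad [9] and by Alon and Vũ [2]. We prove the versions that we need.

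Section 2 states the algorithm and the main theorem. Section 3 shows how a cycle can impose prescribed inequalities on every problem that produces it. The theorem is proved in Section 4.

## 2 Semismooth Newton Method

An iteration of the PDASA is determined by the current inactive set $F$. It solves $Ax+\mu=b$ with $\mu=0$ on $F$ and $x=u$ outside $F$. The next inactive set consists of the indices with $\mu_i+c\,(x_i-u_i)\le0$. In terms of

$$q=Au-b,\qquad y=u-x,\qquad g=-\mu,$$

this reads as follows.

> **Algorithm 1** One step of the PDASA
>
> **Input:** an inactive set $F\subseteq\{1,\dots,n\}$.
> 1. Let $y(F)$ equal $A_{FF}^{-1}q_F$ on $F$ and zero elsewhere.
> 2. Set $g(F)=q-Ay(F)$. This vector vanishes on $F$.
> 3. Return $T(F)=\{i \mid y_i(F)+g_i(F)\ge0\}$.

Throughout, *data* means a triple $(A,b,u)$ as in (QP). When constructing data, we specify only $(A,q)$, since we may take $u=0$ and $b=-q$.

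**Definition 2.1.** A *pattern* in dimension $n$ is a cyclic sequence $\mathcal C=(F_1,\dots,F_m)$ of $m\ge2$ distinct subsets of $\{1,\dots,n\}$. Data *realize* $\mathcal C$ if $T(F_k)=F_{k+1}$ for all $k$ modulo $m$. They realize it *strictly* if, in addition, no component of any $y(F_k)+g(F_k)$ is zero.

Strict realization is preserved under small perturbations. We attach two numbers to a pattern.

- $\operatorname{size}(\mathcal C)$ is the least $L$ such that $\mathcal C$ is realized by integer data whose entries have at most $L$ binary digits.
- $\operatorname{prob}(\mathcal C)$ is the probability that random data realize $\mathcal C$. Here $A_{ij}$ for $i\le j$, $b_i$ and $u_i$ are drawn independently and uniformly from $[-1,1]$, and we condition on $A$ being positive definite.

The second number is the probability that the cycle exists, whether or not a particular initial guess leads to it.

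**Example 2.2.** The data of [14, Example 4.9] strictly realize the pattern of inactive sets $\emptyset\to\{2,3\}\to\{1,3\}\to\emptyset$. Their largest entry is $22$, so this pattern has size at most $5$.

**Theorem 2.3.** *There are constants $c_1,c_2>0$ such that the following holds for all sufficiently large $n$.*

*(i) Some pattern $\mathcal C$ in dimension $n$ is strictly realized by data with spectral condition number $\operatorname{cond}(A)<10^6$ and satisfies*

$$\operatorname{size}(\mathcal C)\ge 2^{c_1n^2\log n},\qquad 0<\operatorname{prob}(\mathcal C)\le 2^{-2^{c_1n^2\log n}}.$$

*(ii) Every pattern $\mathcal C$ in dimension $n$ with $\operatorname{prob}(\mathcal C)>0$ satisfies*

$$\operatorname{size}(\mathcal C)\le 2^{c_2n^2\log n},\qquad \operatorname{prob}(\mathcal C)\ge 2^{-2^{c_2n^2\log n}}.$$

The bounds in (i) take all realizations into account. We therefore cannot assume that a realization shares the sparsity or conditioning of the one we construct. Every property we use has to be forced by the pattern.

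## 3 Cycle Analysis

We first construct a cycle that visits a large family of inactive sets. We then add indices whose behavior along this cycle forces inequalities between multipliers. Finally, we convert these into inequalities between sums over walks in a graph.

All constructed matrices have their spectrum in the open interval $J=(9\cdot10^{-6},\,9)$, so their condition number is below $10^6$.

### 3.1 Clocks

The following cycle repeats the mechanism of Example 2.2. We call it a *clock*.

**Lemma 3.1.** *For every $L\ge1$ there are data on the $4L$ indices $i_t,j_t,k_t,l_t$, $1\le t\le L$, with spectrum in $J$, that strictly realize the pattern*

$$\emptyset\to\{i_1,j_1\}\to\{i_1,k_1\}\to\{l_1\}\to\{i_2,j_2\}\to\dots\to\{l_L\}\to\emptyset$$

*of length $3L+1$. The principal submatrix on $l_1,\dots,l_L$ is $2I$.*

*Proof.* Let $\tilde A$ be symmetric with diagonal entries $2$. Up to symmetry, its other nonzero entries are

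$$\tilde A_{j_tk_t}=-1,\qquad \tilde A_{k_tl_t}=1,\qquad \tilde A_{l_ti_{t+1}}=1\quad(t<L),$$

$$\tilde A_{i_1k_t}=\tilde A_{i_1l_t}=-2^{-t-1},\qquad \tilde A_{i_1j_t}=2^{-t-1}\quad(t\ge2\text{ for the last entry}).$$

Let $\tilde q$ equal $2^t(-1,44,-20,-8)$ on $(i_t,j_t,k_t,l_t)$, except that $\tilde q_{i_1}=1$. Define $R$ by

$$(Ry)_{i_t}=y_{i_t}+y_{j_t},\qquad (Ry)_{j_t}=-y_{j_t}/100,$$

leaving the other components unchanged. Set $A=R^{\mathrm T}\tilde AR$ and $q=R^{\mathrm T}\tilde q$.

Deleting $i_1$ from $\tilde A$ leaves tridiagonal blocks of order at most four, with eigenvalues in $[0.38,3.62]$. The off-diagonal part of row $i_1$ has norm at most $1/2$. The inequality $|\alpha\beta|\le\frac32\alpha^2+\frac16\beta^2$ then places the spectrum of $\tilde A$ in $[0.2,4]$. The nontrivial blocks of $R^{\mathrm T}R$ have trace $2.0001$ and determinant $10^{-4}$, so the spectrum of $R^{\mathrm T}R$ lies in $[10^{-4}/2.1,\,2.1]$. Hence that of $A$ lies in $J$.

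For each set $F$ of the pattern, $R$ maps the space of vectors supported on $F$ onto itself. Thus $Ry(F)=\tilde y(F)$ and $g(F)=R^{\mathrm T}\tilde g(F)$, where the tilde refers to Algorithm 1 for $(\tilde A,\tilde q)$. With $a=2^t$, we obtain the following values.

| $F$ | $\tilde y$ on $F$ | components outside $F$ where $\tilde g\ne\tilde q$ |
|---|---|---|
| $\{i_t,j_t\}$, $t\ge2$ | $(-a/2,\ 22a)$ | $k_t:2a,\quad l_{t-1}:-3.5a,\quad i_1:-10$ |
| $\{i_t,k_t\}$, $t\ge2$ | $(-a/2,\ -10a)$ | $j_t:34a,\quad l_t:2a,\quad l_{t-1}:-3.5a,\quad i_1:-4$ |
| $\{l_t\}$ | $-4a$ | $k_t:-16a,\quad i_1:-1,\quad i_{t+1}:2a$ if $t<L$ |

For $F=\{i_1,j_1\}$ we get $\tilde y_F=(1/2,44)$ and $\tilde g_{k_1}=33/8$. For $F=\{i_1,k_1\}$ we get $\tilde y_F=-(128,1276)/63$, $\tilde g_{j_1}>67$ and $\tilde g_{l_1}=236/63$. In these two cases, the remaining components of $\tilde g$ outside $F$ differ from those of $\tilde q$ by less than $1$ and have the same signs.

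It remains to transform back. For $F=\{i_t,j_t\}$ we have

$$y_{j_t}=-100\,\tilde y_{j_t}<0,\qquad y_{i_t}=\tilde y_{i_t}+100\,\tilde y_{j_t}>0.$$

For the other sets, $y=\tilde y$ is negative on $F$. The vectors $g$ and $\tilde g$ agree except for $g_{j_s}=\tilde g_{i_s}-\tilde g_{j_s}/100$. For $j_s\notin F$ we have $\tilde g_{j_s}>0$, so $g_{j_s}<0$ unless $\tilde g_{i_s}>0$. The latter occurs only for $F=\emptyset$, where $g_{j_1}=0.12$, and for $F=\{l_t\}$ with $t<L$, where $g_{j_{t+1}}=1.12a$. These signs give the asserted transitions, and no ties occur. □

We now run several clocks side by side. Let $V$ be a sufficiently large finite set, partitioned into at most $|V|^{1/3}$ *classes*. A subset of $V$ is *transversal* if it meets each class at most once.

For each class $V'$, choose a prime $3L+1$ in $(x,2x]$, where $x=3|V'|+|V|^{1/2}$. By the prime number theorem for arithmetic progressions, these primes can be chosen distinct. We have $L>|V'|$, and we identify $V'$ with the indices $l_1,\dots,l_{|V'|}$ of a clock of length $3L+1$.

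The direct sum of these clocks has dimension $O(|V|)$. By the Chinese remainder theorem, it strictly realizes a pattern $\mathcal C_0$ that visits every combination of their states. Let $U$ consist of all indices $k_t$ and the last index $l_L$ of each clock. Then $U\cap V=\emptyset$, and the following properties hold.

- **(P1)** Every transversal set occurs in $\mathcal C_0$. Its successor is disjoint from $V$, and its predecessor meets $U$.
- **(P2)** If $F$ occurs in $\mathcal C_0$ and $v\in F\cap U$, then $v\notin T(F)$, that is, $y_v(F)<0$.

We may replace the off-diagonal entries of $A_{VV}=2I$ by arbitrary, sufficiently small, symmetric values. The spectrum stays in $J$, and $\mathcal C_0$ is still strictly realized. We call any data obtained in this way *base data*.

### 3.2 Comparisons Forced by a Cycle

Data on an index set containing $V$ are *regular* if $T(F)\cap V=\emptyset$ for every transversal $F$. This means that $y_v(F)<0$ for $v\in F$ and $g_v(F)<0$ for $v\in V\setminus F$. Base data are regular. We abbreviate $F\cup\{s\}$ by $F+s$.

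**Definition 3.2.** A *comparison* is a tuple $(F,s,p,p')$, where $s,p,p'$ are distinct elements of $V\setminus F$ and both $F+s+p$ and $F+s+p'$ are transversal. We call $F$ its *base*, $s$ its *source*, and $p,p'$ its *probes*. It *holds* for given regular data if

$$\rho_p<\rho_{p'},\qquad\text{where }\ \rho_v=\frac{g_v(F+s)}{g_v(F)}.$$

A *batch* is a set of comparisons with the following properties:

- The sources are pairwise distinct.
- The set of sources, the set of probes and the union of the bases are pairwise disjoint.
- Comparisons that share a probe have the same $(F,p,p')$.

We show that one additional index suffices to force a whole batch. For an affine function $h$ of $y$, write $h[F]=h(y(F))$.

**Lemma 3.3.** *Consider regular data and a comparison with base $F$, source $s$ and a probe $p$. There are $\lambda,\alpha>0$ such that every affine function $h$ satisfies*

$$h[F+s+p]-\lambda\, h[F+p]=\alpha\,\bigl(h[F+s]-\rho_p\,h[F]\bigr). \tag{3.1}$$

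*Proof.* Put $\hat y(F)=(1,y(F))$. Consider the vectors $(w_0,w)$ for which $w$ is supported on $F+s$ and $w_0q-Aw$ vanishes on $F$. They form a plane because $A_{FF}$ is nonsingular. This plane contains $\hat y(F)$, and $g_p(F)\ne0$. Hence the further equation $(w_0q-Aw)_p=0$ defines a line.

Let $\lambda=y_p(F+s+p)/y_p(F+p)>0$. Both

$$\hat y(F+s+p)-\lambda\,\hat y(F+p)\qquad\text{and}\qquad \hat y(F+s)-\rho_p\,\hat y(F)$$

lie on this line and have a negative $s$-component. They are therefore positive multiples of each other. □

**Proposition 3.4.** *Suppose that $\kappa$ batches, possibly empty, hold for some base data. Then there is a pattern $\mathcal C$ with $\kappa$ more indices than $\mathcal C_0$ that is strictly realized by data with spectrum in $J$. All data realizing $\mathcal C$ are regular and satisfy all comparisons in these batches.*

*Proof.* For each batch we construct an affine function

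$$h(y)=-1+\sum_{\text{sources }s}h_sy_s+\sum_{\text{probes }p}h_py_p+\Lambda\sum_{v\in U}y_v .$$

The last term vanishes at transversal sets. For a comparison $(F,s,p,p')$ in the batch we have $h[F]=-1$. Choose $h_s$ such that $\rho_p<-h[F+s]<\rho_{p'}$. Choose $h_p$ and $h_{p'}$ such that $h[F+p]=\varepsilon$ and $h[F+p']=-\varepsilon$. The definition of a batch makes these choices compatible. For small $\varepsilon>0$, (3.1) gives

$$h[F]<0,\qquad h[F+s+p]<0<h[F+p],\qquad h[F+p']<0<h[F+s+p']. \tag{3.2}$$

By (P2), a large $\Lambda$ makes $h$ negative at all sets of $\mathcal C_0$ that meet $U$. A small change of the constant term preserves these signs and makes $h$ nonzero at every set of $\mathcal C_0$.

Collect the $\kappa$ functions in a vector $\mathbf h(y)=\mathbf h(0)+Dy$. For $\sigma>0$ set

$$A'=\begin{pmatrix}A&-\sigma D^{\mathrm T}\\-\sigma D&I\end{pmatrix},\qquad q'=\begin{pmatrix}q\\ \sigma\,\mathbf h(0)\end{pmatrix}.$$

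For small $\sigma$, the spectrum of $A'$ lies in $J$. Let $F_k$ be a set of $\mathcal C_0$, let $S$ be any set of new indices, and write $y'(F_k\cup S)=(y,\sigma\zeta)$. The defining equations are

$$(Ay-\sigma^2D^{\mathrm T}\zeta)_{F_k}=q_{F_k},\qquad \zeta_S=\mathbf h_S(y).$$

This system is also nonsingular for $\sigma=0$. As $\sigma\to0$, we thus have $y\to y(F_k)$, and the old components of $y'+g'$ tend to $y(F_k)+g(F_k)$. The new components equal $\sigma\mathbf h(y)$. For small $\sigma$, the new data therefore strictly realize

$$\mathcal C=(F_k\cup S_k)_k,\qquad S_{k+1}=\{\iota\mid \mathbf h_\iota[F_k]>0\}.$$

By (P1) and the choice of $\Lambda$, every transversal set occurs in $\mathcal C$ without any new index.

Now take arbitrary data realizing $\mathcal C$. They are regular by (P1). Let $\iota$ be the new index belonging to a batch that contains $(F,s,p,p')$. The transitions prescribed by (3.2) give

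$$g_\iota(F)<0,\qquad g_\iota(F+s+p)<0\le g_\iota(F+p),\qquad g_\iota(F+p')<0\le g_\iota(F+s+p').$$

Apply Lemma 3.3 to these data and the affine function $(q-Ay)_\iota$, once for each probe. We obtain $\rho_{p'}g_\iota(F)<g_\iota(F+s)<\rho_pg_\iota(F)$, and hence $\rho_p<\rho_{p'}$. □

For regular data we have $q_V=g_V(\emptyset)<0$. We can therefore define

$$Z_{vw}=\frac{A_{vw}}{q_vq_w}\qquad(v,w\in V).$$

Since $g_v(\{w\})/q_v=1-Z_{vw}/Z_{ww}$, regularity also gives

$$Z_{vw}<Z_{ww}\qquad(v\ne w). \tag{3.3}$$

**Lemma 3.5.** *For regular data and a comparison $(F,s,p,p')$, there is $\omega\in\mathbb R^{F+s}$ with $\omega_s>0$ such that*

$$\sum_w(Z_{pw}-Z_{vw})\,\omega_w=0\quad(v\in F),\qquad \operatorname{sign}(\rho_{p'}-\rho_p)=\operatorname{sign}\sum_w(Z_{pw}-Z_{p'w})\,\omega_w .$$

*In particular:*

*(i) $(\emptyset,s,p,p')$ holds if and only if $Z_{ps}>Z_{p's}$.*

*(ii) $(\{\nu\},s,p,p')$ holds if and only if $X_p/Y_p>X_{p'}/Y_{p'}$, where $X_a=Z_{as}-Z_{\nu s}$ and $Y_a=Z_{\nu\nu}-Z_{a\nu}>0$.*

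*Proof.* Put $\omega_w=q_w\bigl(y_w(F+s)-\rho_p\,y_w(F)\bigr)$. Then $\omega_s>0$, and for $v\in V$,

$$\frac{g_v(F+s)-\rho_p\,g_v(F)}{q_v}=1-\rho_p-\sum_wZ_{vw}\omega_w .$$

The left side vanishes for $v\in F+p$. For $v=p'$ it is a positive multiple of $\rho_{p'}-\rho_p$. Subtracting the equation for $p$ proves the general statement, and (i) follows. In (ii), we get $\omega_\nu=\omega_sX_p/Y_p$, and the sum that determines the sign equals $\omega_s(Y_{p'}X_p/Y_p-X_{p'})$. □

### 3.3 Walk Sums

Let $\mathcal G$ be a graph with two distinguished vertices $z\ne z'$. Suppose its vertex set $W_0$ is partitioned into classes, with adjacent vertices in different classes.

A *weighting* is a matrix $C$, not necessarily symmetric, with $C_{vw}>0$ for adjacent $v,w$ and $C_{vw}=0$ otherwise. The weight of a walk is the product of $C_{vw}$ over its steps $w\to v$. If $z,z'\in F$ and all weights are below $1/|F|$, then

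$$\Sigma_C(F)=\bigl((I-C_{FF})^{-1}\bigr)_{z'z}$$

is the total weight of the walks from $z$ to $z'$ inside $F$.

Consider a list of pairs $(F,F')$ of transversal subsets of $W_0$, all containing $z$ and $z'$. A weighting *satisfies* the list if $\Sigma_C(F)>\Sigma_C(F')$ for every pair. The list is *feasible* if, for every positive vector $\Delta$, there are symmetric weightings $\beta$ with arbitrarily small entries such that $C_{vw}=\beta_{vw}/\Delta_w$ satisfies it.

**Proposition 3.6.** *There is a constant $c_0$ such that the following holds for all large $N$. Suppose that $\mathcal G$ has at most $2N$ vertices and at most $N^{1/3}/2$ classes. Consider a feasible list of at most $N^2$ pairs whose sets have at most $\ell\le N^{1/4}$ elements.*

*For every $n\ge c_0N$ there is a pattern in dimension $n$, whose indices include $W_0$ and a further index $o$, that is strictly realized by data with spectrum in $J$. For all data realizing it, the numbers*

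$$C_{vw}=\frac{q_w\,(A_{ow}q_v-A_{vw}q_o)}{q_v\,(A_{ww}q_o-A_{ow}q_w)}\qquad(v,w\text{ adjacent}) \tag{3.4}$$

*are defined, lie in $(0,1/(4\ell))$, and form a weighting that satisfies the list.*

*Proof.* **Step 1: Indices.** Put $K=4\ell$. The set $V$ consists of $W_0$ and the following indices:

- $s_1,\dots,s_N$, which form one class;
- $t_j,p_j^+,p_j^-$ for $1\le j\le N$, which together form one class;
- the *marks* $o,o^+,o^-,\nu$ and $r_j,r_j'$ for $0\le j\le K$, each in its own class.

Then $|V|=O(N)$, and there are at most $|V|^{1/3}$ classes. Let $W=W_0\cup\{s_1,\dots,s_N\}$. Assign a different pair $(s_i,t_j)$ to each pair of the list. By *edge positions* we mean the ordered pairs of adjacent vertices of $\mathcal G$ and all pairs $(z,s_i)$, $(t_j,z')$ and $(t_j,s_i)$.

**Step 2: Base data.** The clocks determine $q$ and $\Delta_w=Z_{ww}$. We choose the off-diagonal part of $Z$, which must be small and symmetric. Take $\beta$ from the definition of feasibility. At the edge positions set

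$$Z_{vw}=-\beta_{vw},\qquad Z_{zs_i}=Z_{t_jz'}=-\eta,\qquad Z_{t_js_i}=\eta^2\theta_{ij}/\Delta_{z'} .$$

Here $\theta_{ij}$ lies strictly between the two walk sums of the pair assigned to $(s_i,t_j)$, and $\theta_{ij}=0$ if no pair is assigned. The transposed entries follow by symmetry. The remaining off-diagonal entries of each column $w\in W$ are given in the following table.

| row $a$ | $\nu$ | $r_0$ | $p_j^-$ | $o^-$ | $v\in W$ | $o$ | $t_j$ | $o^+$ | $p_j^+$ | $r_0'$ | $r_j$, $j\ge1$ | $r_j'$, $j\ge1$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $Z_{aw}$ | $-\gamma$ | $-\gamma^3$ | $-3\tau$ | $-2\tau$ | $-\tau$ | $0$ | $\tau$ | $2\tau$ | $3\tau$ | $\gamma^3$ | $(2j-1)\gamma$ | $2j\gamma$ |

Further, let $Z_{r_0\nu}=-Z_{r_0'\nu}=\gamma$ and $Z_{r_j\nu}=-Z_{r_j'\nu}=2\gamma$ for $j\ge1$. Complete $Z$ by symmetry and by zeros.

The positive parameters are chosen in this order. First $\gamma$ is small. Next $\beta$ and $\eta$ are so small that all entries at edge positions have modulus below $\gamma^3$. Finally $\tau$ is small.

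**Step 3: Comparisons.** We use three families.

- **(C1)** All comparisons $(\emptyset,w,a,a')$ that hold for the base data and in which either both probes are marks or one probe belongs to $\{o,o^+,o^-,r_0,r_0'\}$.
- **(C2)** $(\{\nu\},w,r_0,r_0')$ and $(\{\nu\},w,r_j',r_j)$ for $w\in W$ and $1\le j\le K$.
- **(C3)** $(F,s_i,p_i^-,t_j)$ and $(F',s_i,t_j,p_i^+)$ for each pair $(F,F')$ with its assigned $(s_i,t_j)$.

Grouping by $(F,p,p')$ splits (C1) and (C2) into $O(N+K^2)=O(N)$ batches. Grouping (C3) by its two types and by $j-i$ modulo $N$ gives at most $2N$ batches.

By Lemma 3.5(ii) with source $w$, (C2) states that

$$\frac{X_{r_0'}}{X_{r_0}}<\frac{Y_{r_0'}}{Y_{r_0}},\qquad \frac{Y_{r_j'}}{Y_{r_j}}<\frac{X_{r_j'}}{X_{r_j}}\quad(j\ge1), \tag{3.5}$$

provided that these $X$-values are positive. For the base data, the four quotients are

$$\frac{1+\gamma^2}{1-\gamma^2},\qquad \frac{\Delta_\nu+\gamma}{\Delta_\nu-\gamma},\qquad \frac{\Delta_\nu+2\gamma}{\Delta_\nu-2\gamma},\qquad \frac{2j+1}{2j}.$$

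Thus (C2) holds for small $\gamma$. We verify (C3) in Step 5.

**Step 4: The entries are small.** Consider any regular data satisfying (C1) and (C2), and fix $w\in W$. By (C1) and (3.3),

$$Z_{\nu w}<Z_{r_0w}<Z_{r_0'w}<Z_{r_1w}<Z_{r_1'w}<\dots<Z_{r_K'w}<Z_{ww},$$

and $0<Y_{r_j}<Y_{r_0}<Y_{r_0'}<Y_{r_j'}$ for $j\ge1$. Hence (3.5) gives $X_{r_j'}/X_{r_j}>X_{r_0'}/X_{r_0}>1$. Since $X_{r_j}>X_{r_0}>0$, each of the $K$ disjoint intervals $[Z_{r_jw},Z_{r_j'w}]$ is longer than $[Z_{r_0w},Z_{r_0'w}]$. Therefore

$$Z_{ww}-Z_{r_0'w}>K\,(Z_{r_0'w}-Z_{r_0w}).$$

Define

$$B_{aw}=\frac{Z_{ow}-Z_{aw}}{Z_{ww}-Z_{ow}}\quad(a\ne w),\qquad B_{ww}=0 .$$

Suppose that $a$ is neither a mark nor in the class of $w$. Then (C1) places $Z_{aw}$ and $Z_{ow}$ between $Z_{r_0w}$ and $Z_{r_0'w}$, so $|B_{aw}|<1/K$. Also by (C1), $B$ is positive at all edge positions other than $(t_j,s_i)$.

Let $C$ equal $B$ at the edge positions and zero elsewhere. On $W_0\times W_0$ this is the weighting (3.4).

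**Step 5: The meaning of (C3).** Keep the data of Step 4. Consider a comparison from (C3), and denote its base by $F$, its source by $s$, and its probes by $t=t_j$ and $p=p_i^\pm$. For matrices with rows $F+t$ and columns $F+s$, put

$$\Phi(M)=M_{ts}+M_{tF}(I-M_{FF})^{-1}M_{Fs}.$$

Then

$$\Phi(C)=C_{ts}+C_{tz'}C_{zs}\,\Sigma_C(F). \tag{3.6}$$

Let $M_{vw}=B_{vw}-B_{pw}$. These entries have modulus below $1/(2\ell)$, so $I-M_{FF}$ is invertible. Apply Lemma 3.5 with probes $(p,t)$. Multiply each $\omega_w$ by $Z_{ww}-Z_{ow}>0$ and then normalize to $\omega_s=1$. The equations become $\omega_F=M_{FF}\omega_F+M_{Fs}$, and we find

$$\operatorname{sign}(\rho_t-\rho_p)=\operatorname{sign}\Phi(M).$$

Thus (C3) requires $\Phi(M)>0$ when $p=p_i^-$ and $\Phi(M)<0$ when $p=p_i^+$.

For the base data, $M\to C$ as $\tau\to0$, and $\Phi(C)=C_{tz'}C_{zs}(\Sigma_C(F)-\theta_{ij})$. So (C3) holds for small $\tau$. We apply Proposition 3.4, adding empty batches to reach dimension $n$. All realizations of the resulting pattern are regular and satisfy (C1)–(C3).

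**Step 6: The errors have known signs.** Take any such realization and retain the notation of Step 5. Define

$$\phi_s=1,\quad \phi_F=(I-C_{FF})^{-1}C_{Fs}\ge0,\qquad \psi_t=1,\quad \psi_F^{\mathrm T}=M_{tF}(I-M_{FF})^{-1}.$$

We have $\psi^{\mathrm T}M\phi=\Phi(M)+\psi_F^{\mathrm T}\phi_F$ and $\psi^{\mathrm T}C\phi=\Phi(C)+\psi_F^{\mathrm T}\phi_F$. With $E=M-C$, this gives

$$\Phi(M)-\Phi(C)=\psi^{\mathrm T}E\phi .$$

The identity $\psi_F^{\mathrm T}=M_{tF}+\psi_F^{\mathrm T}M_{FF}$ yields $\|\psi_F\|_1\le\frac12(1+\|\psi_F\|_1)$, and hence $\|\psi_F\|_1\le1$.

At edge positions and on the diagonal, $E_{vw}=-B_{pw}$. By (C1), we have $B_{p_i^+w}<0<B_{p_i^-w}$ for all $w\in F+s$. At the remaining positions, (C1) gives

$$0<B_{vw}<B_{p_i^-w}\quad(v\in F),\qquad B_{p_i^+w}<B_{tw}<0 .$$

If $p=p_i^+$, then $E\ge0$. The columns of $M$ indexed by $F$ are then nonnegative, so $\psi\ge0$. Hence $\Phi(C)\le\Phi(M)<0$.

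If $p=p_i^-$, then $E_{tw}\le-B_{pw}$ and $|E_{vw}|\le B_{pw}$ for $v\in F$. Since $\|\psi_F\|_1\le1$, we get $\psi^{\mathrm T}E\le0$. Hence $\Phi(C)\ge\Phi(M)>0$.

The two comparisons belonging to a pair $(F,F')$ use the same $s$ and $t$. Since $C_{tz'}C_{zs}>0$, equation (3.6) gives $\Sigma_C(F)>\Sigma_C(F')$. □

## 4 Size and Probability of Cycles

If $F$ induces a path, then $\Sigma_C(F)$ is close to the product of the weights along it. Proposition 3.6 can therefore force linear inequalities between logarithms of weights. To exploit this, we need a graph that has $\Omega(N^2)$ edges and still contains many long induced paths.

### 4.1 Induced Matchings

A matching is *induced* if the graph has no further edges between its endpoints. Let $N=784^k$ with $k$ large, and let $d$ be the largest power of two not exceeding $N^{1/13}$.

**Lemma 4.1** (after [1]). *There is a graph $\mathcal R$ on $N$ vertices, colored with $(4d+4)^2$ colors, whose edges are partitioned into $\Gamma\ge N^2/(16(d+1))$ blocks. Each block is an induced matching of $2d+2$ edges whose endpoints have pairwise distinct colors.*

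*Proof.* We follow the geometric construction in [1]. Take the vertex set $\{1,\dots,784\}^k$, and let $\theta$ be the mean of $\|v-w\|^2$ for independent uniform vertices. Join $v$ and $w$ if $\|v-w\|^2$ differs from $\theta$ by at most $k$. The variance is $O(k)$, so Chebyshev's inequality gives at least $N^2/3$ edges for large $k$.

Distinct edges $vw$ and $v'w'$ with $v+w=v'+w'$ are disjoint. The parallelogram law gives

$$\|v-v'\|^2+\|w-v'\|^2=\tfrac12\bigl(\|v-w\|^2+\|v'-w'\|^2\bigr)\le\theta+k .$$

If $v$ is adjacent to $v'$, it follows that $\|w-v'\|^2\le2k$. The number of integer vectors of squared length at most $2k$ is at most $e^{2k}\bigl(\sum_{j\in\mathbb Z}e^{-j^2}\bigr)^k<14^k$. Each edge is therefore joined to fewer than $2\cdot14^k$ other edges with the same sum. There are at most $2^kN$ sums, so greedy coloring partitions the edges into at most $2\cdot28^kN=2N^{3/2}$ induced matchings.

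Cut these matchings into blocks of $2d+2$ edges and discard the remainders. This loses $o(N^2)$ edges, so at least $N^2/4$ remain. Now color the vertices independently and uniformly. A given block has a repeated color with probability less than $1/2$. Fix a coloring for which at least half of the blocks have no repeated color, and delete all edges outside these blocks. □

### 4.2 A System with Rapidly Growing Solutions

Order the blocks and attach a real variable to each edge of $\mathcal R$. Within a block, name the variables

$$\xi_*,\ \xi_0,\ \xi_1,\dots,\xi_d,\ \xi_1',\dots,\xi_d' .$$

We choose the names so that the edge carrying $\xi_0$ shares no color with the edge carrying $\xi_d$ in the preceding block. This excludes at most two edges.

Let $H$ be the Sylvester–Hadamard matrix of order $d$. Its entries are $\pm1$, and $H^2=dI$. In each block we impose

$$\xi_0>\pm\Bigl(\xi_j'-\sum_{t=1}^dH_{jt}\xi_t\Bigr)\qquad(1\le j\le d,\ \text{both signs}), \tag{4.1a}$$

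$$\xi_{t+1}>\sum_{j=1}^dH_{tj}\xi_j'\qquad(3\le t<d), \tag{4.1b}$$

$$\xi_1>\xi_0,\qquad \xi_2>\xi_1+\xi_0,\qquad \xi_3>\xi_2+\xi_1 . \tag{4.1c}$$

In each block except the first, we add

$$\xi_0>\text{the variable }\xi_d\text{ of the preceding block}. \tag{4.1d}$$

In the first block we add

$$\xi_*>0,\qquad \xi_0>\log_2(1+2^{\xi_*}). \tag{4.1e}$$

There are at most $(3d+2)\Gamma\le N^2$ inequalities in total.

**Lemma 4.2.** *System (4.1) is solvable. If its inequalities hold with $\delta=0.01$ subtracted from each right-hand side, then the variable $\xi_d$ of the last block is at least*

$$\Xi=(d/2)^{(d-3)\Gamma}=2^{\Omega(N^2\log N)}.$$

*Proof.* For a solution, put $\xi_*=1$, $\xi_t=(d+1)^t\xi_0$ and $\xi_j'=\sum_tH_{jt}\xi_t$ in each block. Take $\xi_0=2$ in the first block and twice the preceding $\xi_d$ in the others.

Now consider the relaxed system. In the first block, $\xi_0>1-2\delta>0.9$. In any block with $\xi_0\ge0.9$, (4.1c) gives $\xi_3>3\xi_0-4\delta\ge2\xi_0+4\delta$. From (4.1a), (4.1b) and $H^2=dI$, we obtain by induction on $t\ge3$ that

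$$\xi_{t+1}>d\xi_t-d(\xi_0+\delta)-\delta\ge d\,(\xi_t-\xi_0-2\delta)\ge\tfrac d2\,\xi_t .$$

Hence $\xi_d\ge2(d/2)^{d-3}\xi_0$. By (4.1d), the next block starts with a value of at least $(d/2)^{d-3}\xi_0$. Induction over the blocks completes the proof. □

### 4.3 The Lower Bound

*Proof of Theorem 2.3(i).* **The graph.** Extend $\mathcal R$ to a graph $\mathcal G$ as follows. For each color $c$, add a *hub* $z_c$ adjacent to all vertices of that color. Add two further hubs $z,z'$. For every pair of hubs, add a *bridge* vertex adjacent to exactly these two hubs. The classes are the color classes of $\mathcal R$ and the singletons formed by the new vertices. There are $O(d^4)=o(N^{1/3})$ classes and at most $2N$ vertices.

Orient each edge $f=(v,v')$ of $\mathcal R$ arbitrarily, and let $c,c'$ be the colors of $v,v'$. The *long route* of $f$ is $z_c,v,v',z_{c'}$. Its *short route* leads from $z_c$ to $z_{c'}$ through their bridge. For a weighting $C$, define the variable of $f$ by

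$$\xi_f=\log_2\frac{\text{weight of the long route}}{\text{weight of the short route}} .$$

**The list.** Each linear inequality in (4.1) can be written as $\sum_{f\in S}\xi_f>\sum_{f\in S'}\xi_f$. Here $S$ and $S'$ are disjoint induced matchings with at most $2d+2$ edges together, and all their endpoints have distinct colors.

Fix an order of $S\cup S'$. For $S''\subseteq S\cup S'$, form a path from $z$ to $z'$ that traverses one route of each edge in this order. It takes the long route for edges in $S''$ and the short route otherwise, and it uses bridges for all connections in between. Let $F(S'')$ be its vertex set. The weight of this path is

$$w_0\prod_{f\in S''}2^{\xi_f},$$

where $w_0>0$ does not depend on $S''$. The sets $F(S)$ and $F(S')$ are transversal and induce paths. We put $(F(S),F(S'))$ on the list.

For the nonlinear inequality in (4.1e), use the same construction with the edges $f_0,f_*$ carrying $\xi_0,\xi_*$. We add the pair

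$$\bigl(F(\{f_0\}),\ F(\emptyset)\cup F(\{f_*\})\bigr).$$

The second set is transversal and contains exactly two paths from $z$ to $z'$. Their total weight is $w_0(1+2^{\xi_*})$. All sets on the list have at most $\ell=10d+14$ elements.

**Feasibility.** Given $\Delta>0$, let $\beta$ equal $\varepsilon$ on edges between hubs and $\mathcal R$, $\varepsilon^2$ on edges at bridges, and $\alpha_f\varepsilon^2$ on each edge $f$ of $\mathcal R$. Both routes of $f$ have weight proportional to $\varepsilon^4$. We can thus choose $\alpha_f>0$, independently of $\varepsilon$, so that the $\xi_f$ solve (4.1).

For small $\varepsilon$, each walk sum is a convergent power series in $\varepsilon$. All paths belonging to one pair have the same order in $\varepsilon$, and walks that repeat a vertex have higher order. The leading coefficients therefore satisfy the required strict inequality. Hence the list is feasible.

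**An arbitrary realization.** Given a large $n$, take the largest $N=784^k$ with $c_0N\le n$, so that $N=\Theta(n)$. Let $\mathcal C$ be the pattern from Proposition 3.6. It is strictly realized with $\operatorname{cond}(A)<10^6$. Multiplying $A$ and $q$ by positive scalars does not change $T$, so $\operatorname{prob}(\mathcal C)>0$.

Consider any realization of $\mathcal C$ and its weighting (3.4). If $F$ induces a path, then $I-C_{FF}$ is tridiagonal, and $\Sigma_C(F)$ is the weight of the path divided by $\det(I-C_{FF})$. The leading principal minors satisfy

$$D_0=D_1=1,\qquad D_j=D_{j-1}-C_{j,j-1}C_{j-1,j}D_{j-2}.$$

Thus the determinant lies between $1-\ell/(4\ell)^2$ and $1$. In particular, it exceeds $2^{-\delta}$.

The first set of each pair induces a path, and the walk sum of the second set is at least the total weight of its paths. Hence the $\xi_f$ satisfy the relaxed system of Lemma 4.2. For the edge $f$ carrying the last $\xi_d$, we conclude that $\xi_f\ge\Xi$. Its long route has weight below $1$, so its short route has weight below $2^{-\Xi}$. One of the two steps $w\to v$ of this short route therefore has $0<C_{vw}<2^{-\Xi/2}$.

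Suppose that all entries of $A,b,u$ have modulus at most $Q\ge1$. Then $\|q\|_\infty\le(n+1)Q^2$, and (3.4) gives

$$0<\bigl|q_w\,(A_{ow}q_v-A_{vw}q_o)\bigr|<2(n+1)^2Q^5\,2^{-\Xi/2}. \tag{4.2}$$

**Size.** For integer data, the middle term of (4.2) is at least $1$. Thus

$$\log_2Q\ge\Xi/10-O(\log n)=2^{\Omega(n^2\log n)}.$$

**Probability.** Take $Q=1$ and denote the right-hand side of (4.2) by $\varepsilon^3$. For one of two fixed pairs $(v,w)$, at least one of the events

$$|q_w|<\varepsilon,\qquad |A_{ow}|<\varepsilon,\qquad |q_v-A_{vw}q_o/A_{ow}|<\varepsilon$$

occurs. Before conditioning on positive definiteness, each has probability at most $\varepsilon$. To see this, fix all variables except $b_w$, $A_{ow}$ or $b_v$, respectively.

The matrix $A$ is positive definite if its diagonal entries are at least $1/2$ and its other entries have modulus at most $1/(2n)$. This has probability at least $(4n)^{-n^2}$. Consequently,

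$$\operatorname{prob}(\mathcal C)\le6\varepsilon\,(4n)^{n^2}=2^{-2^{\Omega(n^2\log n)}}. \qquad\square$$

**Remark 4.3.** The derivation of (4.2) for an arbitrary realization uses only that its principal submatrices are nonsingular and its diagonal is positive. The size bound therefore persists if nonsymmetric P-matrices, as in [5], are admitted.

### 4.4 The Matching Bound

We use the following result [4, Theorem 13.15]; see also [11, Section 3]. Consider a solvable finite system of strict polynomial inequalities in $k$ variables, with degrees at most $D\ge2$ and integer coefficients of at most $\tau$ bits. Then it has a rational solution whose numerators and denominators have at most $\tau D^{O(k)}$ bits.

*Proof of Theorem 2.3(ii).* By Cramer's rule, $\det(A_{FF})\,(y_i(F)+g_i(F))$ is, up to sign, a minor of the matrix $(A\ \ q)$. It is a nonzero polynomial in the $k=n(n+5)/2$ entries of $(A,b,u)$. Ties therefore have probability zero, and $\mathcal C$ has a strict realization.

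The strict realizations are described by strict sign conditions on these minors and on the leading principal minors of $A$. Each polynomial has degree at most $n+1$, and the moduli of its coefficients sum to at most $(n+1)!$. The cited result gives a rational strict realization with $2^{O(n^2\log n)}$ bits.

Multiply $A$ and $u$ by the product of all denominators, and $b$ by its square. This preserves all signs and gives integer data with entries bounded by some $Q\ge1$, where $\log_2Q\le2^{O(n^2\log n)}$. The size bound follows.

At these integer data, each defining polynomial has modulus at least $1$. At the rescaled point

$$\bigl(A/(2Q),\ b/(2Q)^2,\ u/(2Q)\bigr)\in[-\tfrac12,\tfrac12]^k,$$

each has the same sign and modulus at least $(2Q)^{-n-1}$. On $[-1,1]^k$, the polynomials have Lipschitz constant at most $(n+2)!$ in the maximum norm. Hence the open cube of radius $r=(2Q)^{-n-1}/(n+2)!$ around this point consists of realizations, and

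$$\operatorname{prob}(\mathcal C)\ge r^k\ge2^{-2^{O(n^2\log n)}}. \qquad\square$$

## 5 Conclusion

For strictly convex quadratic problems with upper bounds, we have determined the worst-case size and probability of a PDASA cycle of positive probability, up to constants in the top exponent. Uniform random sampling eventually finds every such cycle, but the expected number of samples for the rarest one is $2^{2^{\Theta(n^2\log n)}}$. Small integer examples like those in [14] therefore do not exist for all cycles in higher dimensions, even for cycles that occur at a bounded condition number.

The result has some limitations. It concerns individual cycles and does not estimate the probability that the algorithm cycles at all. The construction needs very large $n$, so it does not decide any pattern in dimension three, and we have not optimized the constants.

Two questions remain open. Our cycles are much longer than $n$, and we do not know the worst case among cycles of length at most $n$, the range typically observed in [14]. We also do not know whether some cycle can be realized only with ties, or only by irrational data.

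## References

[1] N. Alon; A. Moitra; B. Sudakov. "Nearly complete graphs decomposable into large induced matchings and their applications". *Journal of the European Mathematical Society* 15 (2013), pp. 1575–1596.

[2] N. Alon; V. H. Vũ. "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs". *Journal of Combinatorial Theory, Series A* 79 (1997), pp. 133–160.

[3] N. F. Armijo; Y. Bello-Cruz; G. Haeser. *On the convergence of iterative schemes for solving a piecewise linear system of equations*. 2022. arXiv: 2206.06945.

[4] S. Basu; R. Pollack; M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Berlin: Springer, 2003.

[5] I. Ben Gharbia; J. C. Gilbert. "Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix". *Mathematical Programming* 134 (2012), pp. 349–364.

[6] F. E. Curtis; Z. Han; D. P. Robinson. "A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization". *Computational Optimization and Applications* 60 (2015), pp. 311–341.

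[7] J. Foniok; B. Gärtner; L. Klaus; M. Sprecher. "Counting unique-sink orientations". *Discrete Applied Mathematics* 163 (2014), pp. 155–164. arXiv: 1012.1573.

[8] J. E. Goodman; R. Pollack; B. Sturmfels. "The intrinsic spread of a configuration in $\mathbb R^d$". *Journal of the American Mathematical Society* 3 (1990), pp. 639–651.

[9] J. Håstad. "On the size of weights for threshold gates". *SIAM Journal on Discrete Mathematics* 7 (1994), pp. 484–492.

[10] M. Hintermüller; K. Ito; K. Kunisch. "The primal-dual active set strategy as a semismooth Newton method". *SIAM Journal on Optimization* 13.3 (2002), pp. 865–888.

[11] J. Matoušek. *Intersection graphs of segments and $\exists\mathbb R$*. 2014. arXiv: 1406.2636.

[12] C. McDiarmid; T. Müller. "Integer realizations of disk and segment graphs". *Journal of Combinatorial Theory, Series B* 103 (2013), pp. 114–143.

[13] N. E. Mnëv. "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties". *Topology and Geometry – Rohlin Seminar*. Lecture Notes in Mathematics 1346. Springer, 1988, pp. 527–543.

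[14] H. Rickmann; E. Herberg; R. Herzog. "Global convergence of semismooth Newton methods for quadratic problems". *GAMM Archive for Students* 7.1 (2025), pp. 14–30. DOI: 10.14464/gammas.v7i1.810.
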